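\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{question}[theorem]{\bf Problem}
\newtheorem{defi}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

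\title{The optimal number of magnitude measurements for detection in a union of pointed cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-step phase-retrieval scheme of Li and Han begins by detecting which of $L\geq2$ finitely generated cones in $\R^n$ contains the target. Under an exclusion condition, this takes $L-1$ adaptive magnitude measurements. We determine how far this step can be improved, for noiseless measurements and in the worst case over the cones and the dimension. The exclusion condition can be dropped: every detectable union of $L$ pointed cones can be detected with $\lceil 3L/2\rceil-1$ adaptive magnitude measurements, and we construct unions that need this many. With signed measurements the optimal number is $L-1$, so losing the signs costs asymptotically a factor $3/2$. Under the exclusion condition, $L-1$ is optimal. The lower bounds extend to randomized detectors. With $t\geq1$ measurements, fewer than the optimal number, the best guaranteed success probability is exactly $(t+1)/L$ under the exclusion condition, and lies between $\lfloor 2(t+1)/3\rfloor/L$ and $2(t+1)/(3L)$ for general detectable unions of pointed cones. The main tool shows that, on random signals of large dynamic range, an adaptive real-valued linear measurement can be approximately simulated by reading the sign of one coordinate.
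\end{abstract}

\section{Introduction}\label{intro}

In real phase retrieval one observes the magnitudes
\[
|\ip{\bg_s}{\bz}|,\qquad s=1,\ldots,t,
\]
of a signal $\bz\in\R^n$ and wants to find $\bz$ up to sign. For arbitrary signals, $2n-1$ fixed measurement vectors are necessary and sufficient \cite{BCE}.

If the signal belongs to one of several known classes, it may be much cheaper to identify the class than to recover the signal. This idea underlies Xampling for unions of subspaces \cite{Xampling}. Y. Li and D. Han \cite{LH} carried it over to phase retrieval in a union of cones (UoC for short). They first detect the cone, using a number of measurements that does not depend on $n$, and then recover the signal inside it. This paper is about the cost of the detection step. We fix the terminology before stating the problem.

\subsection{Notations and definitions}

Vectors are written in boldface, $x_i$ is the $i$-th coordinate of $\bx$, and $\be_1,\ldots,\be_n$ is the standard basis. A \emph{cone} is the set of nonnegative combinations of a nonempty finite set of nonzero vectors. We call $\bg$ \emph{positive on} a cone $C$ if $\ip{\bg}{\bx}>0$ for all nonzero $\bx\in C$, and define \emph{negative on} $C$ likewise. A cone is \emph{pointed} if some vector is positive on it. This is the overlap property of \cite{LH}, which the recovery step there requires. Throughout, $L\geq2$.

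\begin{defi}\label{detector}
A \emph{$t$-step detector} for $\bigcup_{k=1}^LC_k$ chooses, for $s=1,\ldots,t$, a vector $\bg_s\in\R^n$ and observes $|\ip{\bg_s}{\bz}|$. It then outputs an index $k$, which is correct if $\bz\in C_k$. Each $\bg_s$, and the output, is a Borel function of the earlier observations and of a random seed independent of $\bz$. A \emph{signed detector} observes $\ip{\bg_s}{\bz}$ instead.

The \emph{success probability} is the infimum, over nonzero $\bz$ in the union, of the probability of a correct output. A detector is \emph{exact} if it uses no seed and is correct for all such $\bz$. It is \emph{fixed} if the $\bg_s$ are constant.
\end{defi}

A UoC is \emph{detectable} if every nonzero target lies in only one cone and an exact detector exists. This holds if and only if
\begin{equation}\label{disjoint}
C_k\cap C_l=C_k\cap(-C_l)=\{\mathbf 0\}\qquad\text{for all }k\neq l.
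\end{equation}
Indeed, $\bz$ and $-\bz$ always give the same observations, while $2n-1$ suitable fixed vectors determine $\pm\bz$. The detection algorithm of \cite{LH} works under the stronger \emph{exclusion condition}:
\begin{equation}\label{excl}
\text{for all $k\neq l$, some vector is positive on one of $C_k,C_l$ and orthogonal to the other.}
\end{equation}
Measuring with such a vector excludes one of the two cones. Comparing the current survivor with each new cone gives an exact adaptive detector with $L-1$ steps \cite[Algorithm 1]{LH}.

\subsection{The problems studied in this paper}

There are two directions in which one could hope to do better. Condition \eqref{excl} is restrictive, since it fails as soon as two cones have nonempty interior. Also, each exclusion uses only one bit of a real-valued observation, and $\lceil\log_2L\rceil$ bits are enough to name a cone.

\begin{question}\label{problem}
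How many measurements does detection require when the cones are pointed and satisfy only \eqref{disjoint}? Under \eqref{excl}, can $L-1$ be reduced by using the observed values fully, by randomizing, or by allowing errors?
\end{question}

\subsection{Existing results and the contributions of this paper}

\subsubsection{Cost of exact detection}
Besides \cite{LH}, the closest results concern classification from signed measurements. H. Reboredo, F. Renna, R. Calderbank and M. Rodrigues \cite{RRCR} showed that $\min\{L-1,r+1\}$ designed measurements suffice for $L$ generic Gaussian classes of rank $r$ in the low-noise limit, and supported the sharpness of this bound by simulations. A. Bandeira, D. Mixon and B. Recht \cite{BMR} studied when a random projection keeps convex sets disjoint.

Our contribution is the following list of optimal numbers of measurements. Each is a worst case over all unions of $L$ cones of the stated type, in all dimensions.
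\begin{center}
\begin{tabular}{lll}
\hline
Union of cones & Exact detector & Optimal number\\
\hline
detectable, pointed & adaptive, magnitudes & $\lceil3L/2\rceil-1$\\
detectable, pointed & adaptive, signed & $L-1$\\
detectable, pointed & fixed, magnitudes & $L(L-1)$\\
exclusion condition & adaptive, magnitudes or signed & $L-1$\\
\hline
\end{tabular}
\end{center}
The first line resembles I. Pohl's theorem \cite{Pohl} that finding both the largest and the smallest of $L$ numbers takes $\lceil3L/2\rceil-2$ comparisons. Our pairing of the cones, and the bookkeeping in Lemma \ref{tree}, are modelled on that argument. The use of separate coordinates for each pair of classes is familiar from the sink function of \cite{CMS}.

\subsubsection{Cost of randomized detection}
The difficulty in Problem \ref{problem} is that an observation is an exact real number. Lower bounds for adaptive sensing such as \cite{ACD} rely on measurement noise. The classical bounds for decision trees, deterministic \cite{Rabin} or randomized \cite{GKMS,GKS}, concern tests that return only a sign. S. Assadi, D. Chakrabarty and S. Khanna \cite{ACK} proved a sharp bound for exact linear queries, but it concerns deterministic algorithms that find a nonzero coordinate in few rounds.

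Our contribution is a pair of bounds for arbitrary randomized adaptive detectors, with optimal constants (Theorem \ref{summary}). They rest on Lemma \ref{transfer}, which replaces each measurement, after Gaussian elimination, by its largest term. Passing to leading terms is an idea used for sign tests in \cite{GKS}. Here the discarded terms remain visible in the observed values. We absorb them by a volume-preserving change of the signal, and so compare the whole sequence of observations in total variation.

\section{Optimal detection in a union of cones}\label{main}

Subsection \ref{upper} gives the detection algorithm. Subsection \ref{lower} presents the extremal unions and the lower bounds, and Subsection \ref{remarks} discusses the hypotheses.

\subsection{Detection without the exclusion condition}\label{upper}

Let the cones be pointed and satisfy \eqref{disjoint}. Let $C=\pm C_k$ and $C'=\pm C_l$, with $k\neq l$ and any signs. Then there is a unit vector $\bu(C,C')$ that is positive on $C$ and negative on $C'$. Otherwise, by the separation theorem, $\mathbf 0$ would be a convex combination of the generators of $C$ and $-C'$. By \eqref{disjoint}, the two parts of this combination would vanish separately, which contradicts pointedness.

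For $s=1,\ldots,\lceil L/2\rceil$, choose $\bv_s$ positive on both $C_{2s-1}$ and $C_{2s}$, for instance $\bu(C_{2s-1},-C_{2s})$. If $L$ is odd, the last vector need only be positive on $C_L$. By compactness we can rescale these vectors so that
\begin{equation}\label{scale}
\ip{\bv_{\lceil k/2\rceil}}{\bx}\geq\|\bx\|_2\qquad\text{for all }\bx\in C_k.
\end{equation}

\begin{theorem}\label{algthm}
Every detectable union of $L$ pointed cones has an exact detector with $\lceil3L/2\rceil-1$ steps, namely Algorithm \ref{alg}. Once the vectors $\bu(\cdot,\cdot)$ and $\bv_s$ are stored, it uses $O(Ln)$ operations on real numbers. The union also has an exact signed detector with $L-1$ steps.
\end{theorem}

\begin{algorithm}[ht]
\caption{Detection with $\lceil3L/2\rceil-1$ magnitude measurements.}\label{alg}
Measure $b_s=|\ip{\bv_s}{\bz}|$ for $s=1,\ldots,\lceil L/2\rceil$. Choose $s_*$ with $b_{s_*}=B:=\max_sb_s$. Write $\bz'$ for the one of $\pm\bz$ with $\ip{\bv_{s_*}}{\bz'}=B$\;
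Use \eqref{anchor} to obtain $\ip{\bg}{\bz'}$ for $\bg=\bu(C_1,C_2)/B+\sum_{s:\,b_s>0}2^s\bv_s/b_s$\;
From this number compute $\theta=\ip{\bu(C_1,C_2)}{\bz'}/B$ and the signs $\tau_s$ of $\ip{\bv_s}{\bz'}$, with $\tau_s=1$ if $b_s=0$\;
Put $C_k'=\tau_{\lceil k/2\rceil}C_k$ for all $k$. Set $l\gets1$ if $\tau_1\theta>0$, and $l\gets2$ otherwise\;
\For{$k=3:L$}{
Use \eqref{anchor} to obtain $\ip{\bu(C_l',C_k')}{\bz'}$. If it is not positive, set $l\gets k$\;}
\KwOut{$l$.}
\end{algorithm}

\begin{pf}
By \eqref{scale}, $B\geq\|\bz\|_2>0$. Hence for every $\bg$,
\begin{equation}\label{anchor}
\ip{\bg}{\bz'}=\big|\ip{\bg+\|\bg\|_2\bv_{s_*}}{\bz}\big|-\|\bg\|_2B .
\end{equation}
So after line 1, one magnitude measurement of $\bz$ provides any signed measurement of $\bz'$.

The number obtained in line 2 is $\theta+\sum_{s:\,b_s>0}2^s\tau_s$, where $|\theta|\leq1$. Since $2^s>1+\sum_{1\leq r<s}2^r$, its sign is the $\tau_s$ of largest index in the sum. Subtracting that term and repeating gives all the signs, and finally $\theta$.

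If $\bz\in C_k$, then $\bz'\in C_k'$ by \eqref{scale}. Therefore $l$ takes the value $k$ when that index is first considered, and keeps it afterwards. The number of measurements is $\lceil L/2\rceil+1+(L-2)$, and there are $O(L)$ operations on vectors of length $n$.

A signed detector starts from $l=1$ and runs the loop for $k=2,\ldots,L$, with $\bz$ and $C_k$ in place of $\bz'$ and $C_k'$.
\end{pf}

\subsection{Extremal unions and lower bounds}\label{lower}

For the first construction let $n=L(L-1)$. Index the coordinates by the ordered pairs $\pi=(k,l)$ of distinct indices, and write $k\in\pi$ if $k$ is either entry of $\pi$. For $k<l$ put
\[
\varepsilon_k(k,l)=\varepsilon_l(k,l)=\varepsilon_k(l,k)=1,\qquad\varepsilon_l(l,k)=-1 .
\]
For $0<\delta<1$ define
\begin{equation}\label{Dk}
D_k(\delta)=\{\bx\in\R^n:\ \varepsilon_k(\pi)x_\pi\geq\delta\|\bx\|_\infty\text{ for all }\pi\ni k\}.
\end{equation}
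This set is given by finitely many homogeneous linear inequalities, so it is a finitely generated cone. It is pointed and has nonempty interior. For $k<l$, the product $x_{(k,l)}x_{(l,k)}$ is positive at the nonzero points of $\pm D_k(\delta)$ and negative at those of $\pm D_l(\delta)$. Thus \eqref{disjoint} holds.

\begin{theorem}\label{threehalves}
Let $t\geq1$ and $0<\delta<1$. Every $t$-step detector for $\bigcup_{k=1}^LD_k(\delta)$ has success probability at most
\[
\frac{2(t+1)}{3L}+\frac{5L^2t}{\ln(1/\delta)} .
\]
\end{theorem}
\begin{pf}
See Section \ref{proofs}.
\end{pf}

For the second construction let $n=L$ and $0<\delta<1/L$, and define
\begin{equation}\label{Fk}
F_k(\delta)=\Big\{\bx\in\R^L:\ x_k=0,\ \ x_j\geq\delta\sum_{i=1}^Lx_i\text{ for all }j\neq k\Big\}.
\end{equation}
The $L-1$ inequalities are linearly independent on $\be_k^\perp$, so this cone has $L-1$ generators. Adding the inequalities shows that $\sum_ix_i\geq0$, and equality forces $\bx=\mathbf 0$. Hence, for $l\neq k$, the vector $\be_l$ is positive on $F_k(\delta)$ and orthogonal to $F_l(\delta)$. The cones are therefore pointed and satisfy \eqref{excl}.

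\begin{theorem}\label{exclthm}
Let $0\leq t\leq L-2$ and $0<\delta<1/L$. The success probability of every $t$-step detector for $\bigcup_{k=1}^LF_k(\delta)$, even a signed one, is at most each of
\[
\text{(i)}\quad\frac{t+1}{L}+\frac{5Lt}{\ln(1/(L\delta))},\qquad\qquad
\text{(ii)}\quad1-\Big(1-\frac{t+1}{L}\Big)^2+L^2\delta .
\]
\end{theorem}
\begin{pf}
See Subsections \ref{appi} and \ref{appii}.
\end{pf}

We can now answer Problem \ref{problem}. For a given union, take the supremum of the success probabilities of its $t$-step detectors. Let $P(t,L)$ be the infimum of this quantity over all detectable unions of $L$ pointed cones, in all dimensions. Let $P_{\rm ex}(t,L)$ be the infimum over the unions of $L$ cones satisfying \eqref{excl}.

\begin{theorem}\label{summary}
(i) Exact detection in a detectable union of $L$ pointed cones takes, in the worst case, exactly $\lceil3L/2\rceil-1$ adaptive magnitude measurements, or exactly $L-1$ adaptive signed measurements. Moreover,
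\[
\frac1L\Big\lfloor\frac{2(t+1)}3\Big\rfloor\leq P(t,L)\leq\frac{2(t+1)}{3L}\qquad\text{for }1\leq t\leq\lceil3L/2\rceil-2 .
\]
(ii) Under the exclusion condition, exact detection takes in the worst case exactly $L-1$ adaptive measurements, signed or not. Moreover,
\[
P_{\rm ex}(t,L)=\frac{t+1}L\qquad\text{for }0\leq t\leq L-1 .
\]
\end{theorem}

\begin{pf}
Theorem \ref{algthm} and the exclusion algorithm show that the stated numbers suffice. Letting $\delta\to0$ in Theorems \ref{threehalves} and \ref{exclthm}(i) gives the upper bounds on $P$ and $P_{\rm ex}$.

For $t=\lceil3L/2\rceil-2$ we have $2(t+1)\leq3L-1$. With $\delta=\exp(-45L^4)$, Theorem \ref{threehalves} then bounds the success probability by $1-1/(6L)$. For $t=L-2$ and $\delta=1/(2L^4)$, Theorem \ref{exclthm}(ii) bounds it by $1-1/(2L^2)$, also for signed detectors. So none of the numbers can be lowered.

Finally, choose $m$ of the cones uniformly at random and run an exact detector for them, with an arbitrary output if a step is undefined. Every target is detected with probability at least $m/L$. Within $t$ steps we may take $m=\lfloor2(t+1)/3\rfloor$ in (i) and $m=t+1$ in (ii).
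\end{pf}

Without adaptivity the cost is quadratic.

\begin{prop}\label{fixed}
Every detectable union of $L$ pointed cones has a fixed exact detector with $L(L-1)$ vectors. For $\bigcup_kD_k(\delta)$ with $\delta\leq1/3$, no fewer suffice.
\end{prop}
\begin{pf}
See Subsection \ref{appfixed}.
\end{pf}

\subsection{Remarks on the hypotheses}\label{remarks}

\begin{remark}
In \cite[Theorem II.1]{LH}, condition \eqref{excl} is also stated to be necessary for detectability. The proof of necessity assumes that two cones are told apart by a single vector, whereas the definition there allows several. With several vectors the condition is not necessary: $\bigcup_kD_k(\delta)$ is detectable and violates \eqref{excl} for every pair.
\end{remark}

\begin{remark}
Without pointedness, the cost of exact detection is not bounded in terms of $L$. Take two $d$-dimensional subspaces that meet only at $\mathbf 0$. If fewer than $d$ measurements all return zero, then each subspace still contains a nonzero signal consistent with them.
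\end{remark}

\begin{remark}
The factor $3/2$ and the sharp success probabilities are proved with exponentially small $\delta$, that is, for cones that come very close to each other. We do not know whether they persist when $1/\delta$ is polynomial in $L$. The optimality of $L-1$ does persist. By Theorem \ref{exclthm}(ii) with $\delta=1/(2L^4)$, exact detection needs $L-1$ measurements, and error probability $o(1)$ needs $(1-o(1))L$. All our lower bounds concern the detection step. We make no optimality claim about the total cost of detection and recovery.
\end{remark}

\section{The leading-term run and the proof of Theorem \ref{threehalves}}\label{proofs}

Each lower bound is proved for a random target. By averaging over the seed, it is enough to treat detectors without a seed. A \emph{strategy} is a list of Borel maps $\bg_s:\R^{s-1}\to\R^n$, $s=1,\ldots,t$. Its \emph{record} on $\bx$ is $Y(\bx)=(y_1,\ldots,y_t)$, where
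\[
y_s=\ip{\bg_s(y_1,\ldots,y_{s-1})}{\bx}.
\]
The output of a detector without a seed, signed or not, is a Borel function of the record of some strategy.

We define a second sequence of answers $\widetilde Y(\bz)$ by the \emph{leading-term run} on $\bz$. Each step of the run is \emph{active} or \emph{idle}. An active step $r$ has a vector $\bh_r$ and a \emph{pivot} $j_r$, where $h_{r,j_r}\neq0$ and $\bh_r$ vanishes at all earlier pivots. Suppose that $y_1,\ldots,y_{s-1}$ have been produced. By this triangular structure there is a unique decomposition
\[
\bg_s(y_1,\ldots,y_{s-1})=\bh_s+\sum_{r<s,\ r\text{ active}}\lambda_{s,r}\bh_r
\]
in which $\bh_s$ vanishes at all pivots chosen so far. If $h_{s,i}z_i=0$ for all $i$, then step $s$ is idle and $\zeta_s:=0$. Otherwise it is active, $j_s$ is the first index maximizing $|h_{s,i}z_i|$, and $\zeta_s:=h_{s,j_s}z_{j_s}$. In both cases the answer is
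\[
y_s=\zeta_s+\sum_{r<s,\ r\text{ active}}\lambda_{s,r}\zeta_r .
\]
Put $\widetilde Y(\bz)=(y_1,\ldots,y_t)$. The following properties follow by induction on $s$.

\begin{itemize}
\item[(a)] If $i$ is not a pivot in the first $s$ steps, then replacing $z_i$ by $0$ does not change these steps.
\item[(b)] For given moduli $|z_i|$, the run can be carried out by adaptively reading the signs of at most $t$ coordinates, namely the pivots.
\item[(c)] If $\ip{\bh_s}{\bx}=\zeta_s$ for all $s$, then $Y(\bx)=\widetilde Y(\bz)$.
\end{itemize}

\subsection{Two auxiliary lemmas}

Let $0<\delta<1$, $\Lambda=\ln(1/\delta)$ and $\sigma\in\{-1,0,1\}^n$. Denote by $\mu_{\sigma,\delta}$ the law of $(\sigma_1r_1,\ldots,\sigma_nr_n)$, where the $r_i$ are independent with density $1/(\Lambda r)$ on $[\delta,1]$.

\begin{lemma}\label{transfer}
Let $\bz$ have law $\mu_{\sigma,\delta}$. For every $t$-step strategy and every Borel set $A\subseteq\R^t$,
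\[
\big|\PP(Y(\bz)\in A)-\PP(\widetilde Y(\bz)\in A)\big|\leq\frac{5nt}{\Lambda}.
\]
\end{lemma}

\begin{pf}
We may assume that $t\geq1$ and $\sigma\neq0$. Let $I$ be the support of $\sigma$. We work in $\R^I$, where $\bz$ has density $\rho(\bz)=\prod_{i\in I}(\Lambda|z_i|)^{-1}$ on the box $\{\delta\leq\sigma_iz_i\leq1,\ i\in I\}$.

\emph{Step 1: the leading terms dominate.} For an active step put
\[
\eta_s=\sum_{i\neq j_s}\frac{|h_{s,i}z_i|}{|\zeta_s|}.
\]
Put $\eta_s=0$ for an idle step, and let $\eta=\sum_s\eta_s$.

Fix $s$ and $i\in I$. Let $T$ be the value of $|\zeta_s/h_{s,i}|$ in the run with $z_i$ replaced by $0$. Take $T=1$ if in that run step $s$ is idle or $h_{s,i}=0$. Then $T$ is independent of $z_i$. If $i$ makes a nonzero contribution to $\eta_s$, then $i$ is not a pivot in the first $s$ steps. By (a) the contribution equals $|z_i|/T$, and by the choice of $j_s$ it is at most $1$. Its expectation given $T$ is therefore at most
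\[
\int_0^T\frac rT\,\frac{dr}{\Lambda r}=\frac1\Lambda .
\]
Summing over $s$ and $i$ gives $\E\eta\leq nt/\Lambda$.

Let $G_0$ be the part of the box where $\frac32\delta\leq|z_i|\leq\frac34$ for all $i\in I$. Then $\PP(\bz\notin G_0)\leq n(\ln2)/\Lambda$. Let $G=G_0\cap\{\eta\leq\frac14\}$.

\emph{Step 2: a nearby signal has the simulated record.} For $\bz\in G$ define $\bx=\Phi(\bz)$ as follows. Keep all coordinates that are not pivots. For the active steps $s$, in decreasing order, put
\begin{equation}\label{shear}
x_{j_s}=z_{j_s}-\sum_{i\neq j_s}\frac{h_{s,i}}{h_{s,j_s}}\,x_i .
\end{equation}
Since $\bh_s$ vanishes at earlier pivots, the sum involves only coordinates already defined. We get $\ip{\bh_s}{\bx}=\zeta_s$ for active steps. The same holds for idle steps, where $\bh_s$ vanishes on $I$. By (c),
\begin{equation}\label{same}
Y(\Phi(\bz))=\widetilde Y(\bz).
\end{equation}
If $|x_i|\leq\frac43|z_i|$ for the coordinates already defined, then \eqref{shear} gives
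\begin{equation}\label{close}
|x_{j_s}-z_{j_s}|\leq\tfrac43\eta_s|z_{j_s}|\leq\tfrac13|z_{j_s}| .
\end{equation}
So \eqref{close} holds for all active $s$, by downward induction. In particular $\Phi(\bz)$ lies in the box, and
\begin{equation}\label{density}
\rho(\Phi(\bz))\geq\rho(\bz)\prod_s\big(1+\tfrac43\eta_s\big)^{-1}\geq(1-4\eta)\rho(\bz).
\end{equation}

\emph{Step 3: $\Phi$ is injective.} By \eqref{close}, every active step satisfies
\[
|h_{s,j_s}x_{j_s}|\geq\tfrac23|\zeta_s|,\qquad\sum_{i\neq j_s}|h_{s,i}x_i|\leq\tfrac13|\zeta_s| .
\]
Hence the run on $\bz$ can be reconstructed from $\bx$. The earlier steps determine $\bh_s$, and step $s$ is idle exactly when $\bh_s$ vanishes on $I$. Otherwise $j_s$ is the unique maximizer of $|h_{s,i}x_i|$, and $\zeta_s=\ip{\bh_s}{\bx}$. This recovers $z_{j_s}=\zeta_s/h_{s,j_s}$. The remaining coordinates of $\bz$ are those of $\bx$.

\emph{Step 4: $\Phi$ preserves volume.} Split $G$ into finitely many Borel pieces according to the list of active steps and their pivots. On one piece, $\bh_s/h_{s,j_s}$ is a Borel function of the coordinates of $\bz$ at the earlier pivots alone. It is computed by the recursion above with the prescribed list, and we extend it by zero wherever a prescribed pivot entry $h_{r,j_r}$, $r\leq s$, vanishes.

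The substitutions \eqref{shear} are made in decreasing order, so the earlier pivot coordinates are still unchanged when step $s$ is treated. Each substitution therefore adds to one coordinate a Borel function of the other current coordinates. Such a map is a Borel bijection of $\R^I$ with Borel inverse, and it preserves Lebesgue measure by Fubini's theorem. Thus $\Phi$ preserves Lebesgue measure on each piece. By Step 3 the images of the pieces are disjoint.

\emph{Step 5: conclusion.} Let $G_A=G\cap\{\widetilde Y\in A\}$. By \eqref{same}, Step 4 and \eqref{density},
\[
\PP(Y(\bz)\in A)\geq\int_{\Phi(G_A)}\rho=\int_{G_A}\rho\circ\Phi\geq\int_{G_A}(1-4\eta)\rho .
\]
Since $1-4\eta<0$ on $G_0\setminus G$, the last integral is at least
\[
\PP(\widetilde Y(\bz)\in A)-\PP(\bz\notin G_0)-4\E\eta\geq\PP(\widetilde Y(\bz)\in A)-\frac{5nt}\Lambda .
\]
Applying this also to the complement of $A$ proves the lemma.
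\end{pf}

Lemma \ref{transfer} and (b) are not specific to cones. Suppose that $t$ adaptive linear measurements compute some function of the signs of $\bx$, with error probability at most $\epsilon$ whenever $\delta\leq|x_i|\leq1$ for all $i$. Then a randomized procedure that reads only $t$ signs computes it with error probability at most $\epsilon+5nt/\Lambda$.

The second lemma treats the problem about signs that arises from \eqref{Dk}. Choose $K\in\{1,\ldots,L\}$ and $\alpha\in\{\pm1\}$ uniformly and independently. Put
\begin{equation}\label{planted}
\sigma_\pi=\alpha\,\varepsilon_K(\pi)\qquad\text{for all }\pi\ni K,
\end{equation}
and let all other $\sigma_\pi$ be independent uniform signs.

\begin{lemma}\label{tree}
Let $t\geq1$. A procedure that adaptively reads at most $t$ entries of $\sigma$ outputs $K$ with probability at most $2(t+1)/(3L)$.
\end{lemma}

\begin{pf}
The bound is trivial for $t\geq L(L-1)$. So we may assume that the procedure is deterministic and reads exactly $t$ distinct entries.

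At any time, let $N_k$ be the number of pairs $\pi\ni k$ read so far. Call $k$ \emph{fresh} if $N_k=0$. Call it \emph{live} if $N_k\geq1$ and the products $\varepsilon_k(\pi)\sigma_\pi$ agree over these pairs, and \emph{dead} otherwise. In these three cases give $k$ the weight $w_k=1$, $2^{N_k-1}$ and $0$, respectively.

Let $Q$ be the uniform distribution on all sign vectors. Given $K=k$, the probability of a history is $w_k$ times its probability under $Q$. Hence the probability of a correct output is at most
\begin{equation}\label{bayes}
\frac1L\,\E_QM,\qquad\text{where $M=\max_kw_k$ after $t$ readings.}
\end{equation}

From now on we work under $Q$. Reading $\sigma_\pi$ affects only the two indices in $\pi$. A fresh index becomes live with weight $1$. A live index doubles its weight or dies, each with probability $\frac12$. Consider
\[
\Psi=\sum_{k\text{ live}}(3w_k-2).
\]
Since $\frac12(6w-2)-(3w-2)=1$, each of the two indices increases $\Psi$ by at most $1$ in expectation. So the value $\Psi_{t-1}$ after $t-1$ readings satisfies $\E_Q\Psi_{t-1}\leq2(t-1)$.

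Let $\overline M$ be the expectation of $M$ given the first $t-1$ readings. We claim that $\overline M\leq(\Psi_{t-1}+4)/3$. There are three cases, according to the state before the last reading.
\begin{itemize}
\item No index is live. Then $\overline M\leq1$.
\item Exactly one index is live, with weight $a$. Then $\overline M\leq\frac12(2a)+\frac12\leq(3a+2)/3$.
\item At least two indices are live, and $a\geq b$ are the two largest live weights. Then $(\Psi_{t-1}+4)/3\geq a+b$. Fix a live index of weight $a$. All other indices end with weight at most $2b$. If the last reading involves the fixed index, then $\overline M\leq\frac12(2a)+\frac12(2b)$. If it does not, then $M\leq\max\{a,2b\}\leq a+b$.
\end{itemize}
This proves the claim. Thus $\E_QM\leq(2t+2)/3$, and \eqref{bayes} finishes the proof.
\end{pf}

\subsection{Proof of Theorem \ref{threehalves}}

Draw $K,\alpha,\sigma$ as in \eqref{planted}, and then draw $\bx$ from $\mu_{\sigma,\delta}$. The target $\bz=\alpha\bx$ is a nonzero point of $D_K(\delta)$. It has the same magnitude measurements as $\bx$. So the output of the detector is $\ell(Y(\bx))$ for some strategy and some Borel function $\ell$.

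Apply Lemma \ref{transfer} conditionally on $(K,\sigma)$, with $A=\ell^{-1}(K)$. Since $n\leq L^2$,
\[
\PP\big(\ell(Y(\bx))=K\big)\leq\PP\big(\ell(\widetilde Y(\bx))=K\big)+\frac{5L^2t}{\ln(1/\delta)} .
\]
The moduli $|x_\pi|$ are independent of $(K,\sigma)$. Given the moduli, (b) shows that $\ell(\widetilde Y(\bx))$ is computed by reading at most $t$ entries of $\sigma$. By Lemma \ref{tree}, the probability on the right is at most $2(t+1)/(3L)$. The success probability does not exceed the probability of a correct output on this random target, which proves the theorem. \hfill$\blacksquare$

\section{Appendix}

\subsection{Proof of Theorem \ref{exclthm}(i)}\label{appi}

Let $\br$ have law $\mu_{(1,\ldots,1),L\delta}$, and let $\br^{(k)}$ be $\br$ with its $k$-th coordinate replaced by $0$. The other coordinates lie in $[L\delta,1]$, so $\br^{(k)}\in F_k(\delta)$. Take the target $\br^{(K)}$, with $K$ uniform and independent of $\br$.

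By Lemma \ref{transfer}, replacing $Y$ by $\widetilde Y$ changes the probability of a correct output by at most $5Lt/\ln(1/(L\delta))$. Now fix $\br$. The leading-term run on $\br$ has at most $t$ pivots. For every other index $k$, property (a) gives $\widetilde Y(\br^{(k)})=\widetilde Y(\br)$. These indices all lead to the same output, which is correct for at most one of them. So the output is correct for at most $t+1$ values of $K$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{exclthm}(ii)}\label{appii}

This proof does not use Lemma \ref{transfer}. It combines the divergence theorem with log-concavity, as is done for cone volumes of polytopes in \cite{HL}. We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

Let $\nu_k$ be the law under which $x_k=0$ and the other coordinates are independent standard exponential variables. For $j\neq k$ we have
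\[
\nu_k\Big(x_j<\delta\sum_ix_i\Big)=1-(1-\delta)^{L-2}\leq L\delta .
\]
Hence $\nu_k(F_k(\delta))\geq1-L^2\delta$. Put $d=L-t\geq2$. It is therefore enough to show that every strategy and every Borel output function $\ell$ satisfy
\begin{equation}\label{goal}
\mathrm{err}:=\frac1L\sum_{k=1}^L\nu_k\big(\ell(Y)\neq k\big)\geq\Big(\frac{d-1}L\Big)^2 .
\end{equation}

\emph{Step 1: slicing.} We may assume that $\bg_1,\ldots,\bg_t$ are orthonormal along every record. To arrange this, apply the Gram--Schmidt process, replacing a redundant vector by the first $\be_i$ outside the current span. The new record determines the old one.

Then $H_\by=Y^{-1}(\by)$ is an affine space of dimension $d$. Let $\kappa_k(\by)$ be the length of the projection of $\be_k$ onto its direction space. For Borel $\phi\geq0$,
\begin{equation}\label{slice}
\int_{\R^L}\phi=\int_{\R^t}\Big(\int_{H_\by}\phi\Big)d\by,\qquad
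\int_{\be_k^\perp}\phi\geq\int_{\{\kappa_k>0\}}\frac1{\kappa_k(\by)}\Big(\int_{H_\by\cap\be_k^\perp}\phi\Big)d\by .
\end{equation}
Both formulas follow by applying Fubini's theorem one measurement at a time. For the second, let $N$ be the direction space before step $s$, and let $\kappa$ and $\kappa'$ be the lengths of the projections of $\be_k$ before and after that step. Then $\kappa'^2=\kappa^2-\ip{\bg_s}{\be_k}^2$. Discard the histories with $\kappa'=0$. For the others, the projection of $\bg_s\in N$ onto $N\cap\be_k^\perp$ has length $\kappa'/\kappa$. Slicing by $y_s$ thus contributes the factor $\kappa/\kappa'$, and these factors telescope to $1/\kappa_k(\by)$.

Let $\omega(\bx)=\exp(-\sum_ix_i)$ and $S_\by=H_\by\cap[0,\infty)^L$. Define
\[
p(\by)=\int_{S_\by}\omega,\qquad
p_k(\by)=\frac1{\kappa_k(\by)}\int_{S_\by\cap\be_k^\perp}\omega,\qquad
\bc(\by)=\frac1{p(\by)}\int_{S_\by}\bx\,\omega(\bx).
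\]
Here $p_k=0$ if $\kappa_k=0$, and $\bc=\mathbf 0$ if $p=0$. By \eqref{slice},
\begin{equation}\label{three}
\int p\,d\by=1,\qquad\int\sum_kc_kp\,d\by=L,\qquad\int\sum_{k\neq\ell(\by)}p_k\,d\by\leq L\cdot\mathrm{err}.
\end{equation}

\emph{Step 2: two inequalities on a slice.} Fix $\by$ with $p>0$. We claim that
\begin{equation}\label{two}
\sum_kc_kp_k\geq d\,p\qquad\text{and}\qquad c_kp_k\leq p\ \text{ for every }k .
\end{equation}

For the first inequality, apply the divergence theorem in $H_\by$ to the field $(\bx-\bc)\omega(\bx)$ on the polyhedron $S_\by$. The field decays exponentially there, so unboundedness causes no difficulty. Its divergence is $\big(d-\sum_i(x_i-c_i)\big)\omega$, which integrates to $d\,p$. Each facet of $S_\by$ equals $S_\by\cap\be_k^\perp$ for some $k$ with $\kappa_k>0$. On that facet, the component of $\bx-\bc$ along the outer unit normal is $c_k/\kappa_k$, so the flux is $c_kp_k$. Different facets have different indices $k$, and all the terms $c_kp_k$ are nonnegative. This gives the first inequality.

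For the second we may assume that $p_k>0$. The function
\[
f(r)=\frac1{p\,\kappa_k}\int_{S_\by\cap\{x_k=r\}}\omega,\qquad r\geq0,
\]
is a probability density with mean $c_k$, and $f(0)=\lambda:=p_k/p$. It is log-concave by Pr\'ekopa's theorem. So $\ln f(r)-\ln(\lambda e^{-\lambda r})$ is concave and vanishes at $0$. Hence $f(r)-\lambda e^{-\lambda r}$ changes sign at most once, from positive to negative. As both densities have integral $1$, the mean of $f$ is at most $1/\lambda$. This says that $c_kp_k\leq p$.

\emph{Step 3: conclusion.} By \eqref{two},
\[
(d-1)\,p\leq\sum_{k\neq\ell(\by)}c_kp_k\leq\sum_{k\neq\ell(\by)}\sqrt{c_kp}\,\sqrt{p_k}.
\]
Integrate over $\by$, and use the Cauchy--Schwarz inequality together with \eqref{three}. This gives $d-1\leq\sqrt L\sqrt{L\cdot\mathrm{err}}$, which is \eqref{goal}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{fixed}}\label{appfixed}

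\emph{Sufficiency.} For $k<l$ let $\bu=\bu(C_k,C_l)$ and $\bv=\bu(C_k,-C_l)$. The number
\[
|\ip{\bu+\bv}{\bz}|^2-|\ip{\bu-\bv}{\bz}|^2=4\ip{\bu}{\bz}\ip{\bv}{\bz}
\]
is positive for nonzero $\bz\in C_k$ and negative for nonzero $\bz\in C_l$. So two fixed vectors exclude one cone of the pair. After all pairs are treated, only the target cone remains.

\emph{Necessity.} Suppose that there are fewer than $n=L(L-1)$ vectors. Choose $\bh$ orthogonal to all of them, with $\|\bh\|_\infty=|h_\pi|=1$ for some $\pi=(k,l)$. Put $\alpha=h_\pi\varepsilon_k(\pi)$ and $\beta=-h_\pi\varepsilon_l(\pi)$. For $\pi'\neq\pi$, let $w_{\pi'}=2\alpha\varepsilon_k(\pi')$ if $k\in\pi'$, and let $w_{\pi'}=2\beta\varepsilon_l(\pi')$ if $l\in\pi'$. The two rules agree at $\pi'=(l,k)$, because the four signs $\varepsilon$ attached to $(k,l)$ and $(l,k)$ have product $-1$. Set all other coordinates of $\bw$, including $w_\pi$, to zero.

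The vectors $\bx=\alpha(\bw+\bh)$ and $\bx'=\beta(\bw-\bh)$ have $\ell_\infty$-norm at most $3$. They satisfy $\varepsilon_k(\pi')x_{\pi'}\geq1$ for all $\pi'\ni k$, and $\varepsilon_l(\pi')x'_{\pi'}\geq1$ for all $\pi'\ni l$. Hence they are nonzero points of $D_k(\delta)$ and $D_l(\delta)$, respectively. Both have the same magnitude measurements as $\bw$, so the detector is not exact. \hfill$\blacksquare$

\end{document}
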